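\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Quantum Metrics from a Trace and a Determinant:
a Short Derivation for the $q$-$z$ Family}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $q$-$z$ relative entropies induce a two-parameter family of metric
tensors on the invertible states of an $n$-level system. Ciaglia, Di Cosmo,
Laudato, Marmo, Mele, Ventriglia and Vitale found a closed formula for these
tensors. We give an elementary proof of it for every finite $n\geq2$, every
real $q\neq0,1$ and every $z>0$, degenerate spectra included. Symmetry reduces
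the problem to commuting matrices and to the rotation of a single qubit. For
the qubit, only the trace and the determinant of a $2\times2$ matrix are
needed. No formula for the derivative of a matrix power is used. The Bures and
Wigner--Yanase metrics are special cases, and the von Neumann--Umegaki metric
is a limiting case.
\end{abstract}

\tableofcontents

\section{Introduction}

In information geometry, a metric is obtained by differentiating a relative
entropy twice at coinciding arguments. For probability vectors this is an
exercise in calculus. For quantum states it is harder, because a state need
not commute with its variations. The $q$-$z$ relative entropies
\cite{AD,JOPP} show the difficulty well: they are built from
$\Tr(\rho^{q/z}\sigma^{(1-q)/z})^z$, which contains three matrix powers, one of
them applied to the product of the other two.

The main result of Ciaglia, Di Cosmo, Laudato, Marmo, Mele, Ventriglia and
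Vitale \cite{C} is an explicit expression for the resulting tensor on the
invertible states of an $n$-level system, pulled back to the product of $SU(n)$
and the open simplex. It is equation \eqref{main} below. Their proof expands
the outer power in a series, differentiates the noncommutative monomials, and
resums by means of binomial and geometric sums.

The same metric has since been derived in other ways. May and Hijano
\cite[Eq.~(2.12) and Appendix~A]{MH} differentiate the powers with the help of
matrix identities. Wilde \cite[Theorem~10]{W} uses the calculus of divided
differences. Kibe and Roy \cite[Section~3.2]{KR} combine that calculus with an
integral representation of the relative entropy. The cases $z=1$ and $z=q$ were
treated earlier by Hasegawa \cite{H} and by Takahashi and Fujiwara \cite{TF},
respectively.

Each of these derivations for general $(q,z)$ computes derivatives of matrix
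powers in noncommuting directions. Our purpose is to remove that step. By
symmetry, it suffices to consider directions commuting with the state and
rotations mixing two of its eigenvectors. Along such a rotation only two
eigenvalues of $\rho^{q/z}\sigma^{(1-q)/z}$ move. Their product is constant, and
their sum is an affine function of the squared sine of the angle. These two
scalar relations give the metric.

The ingredients have precedents. The splitting of an invariant metric into a
classical part and one term for each pair of levels is due to Morozova and
Chentsov \cite{MC}; see also \cite{P,PS}. We prove the version we need, which
assumes neither positivity nor monotonicity. In \cite{C}, the splitting of the
qutrit metric into three qubit terms is observed after the computation, while
here the splitting is what makes the computation short. Comparing a diagonal
$2\times2$ matrix with a slightly rotated one is a familiar way to test matrix
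inequalities; see, e.g., \cite{AH}. Our contribution is the resulting proof. The
formula itself is that of \cite{C}.

Sections \ref{tensors} and \ref{entropies} contain the definitions. The proof
occupies Section \ref{qubit}, on the qubit, and Section \ref{nlevel}, on $n$
levels. Section \ref{limits} lists special cases, and Section \ref{conclusions}
concludes. None of the cited results is used in the proof.

\section{Covariant tensors from two-point functions}\label{tensors}

\begin{definition}
Let $M$ be a manifold and $S$ a smooth real function on $M\times M$. For
$X,Y\in T_mM$, choose smooth curves $\gamma,\eta$ passing through $m$ at time
$0$ with velocities $X,Y$, and set
\begin{equation}\label{def}
g^S_m(X,Y):=-\,\partial_s\partial_t\,S\bigl(\gamma(s),\eta(t)\bigr)\Big|_{s=t=0}.
\end{equation}
\end{definition}

Each curve is differentiated only once. By the chain rule, \eqref{def} is
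therefore independent of the curves and bilinear in $(X,Y)$. Taking integral
curves of vector fields shows that it is the tensor written
$-i_d^*(L_{\mathbb X_l}L_{\mathbb Y_r}S)$ in \cite{C}.

If $\phi\colon N\to M$ is smooth, composing curves in $N$ with $\phi$ gives
\begin{equation}\label{natural}
g^{S\circ(\phi\times\phi)}=\phi^*g^S .
\end{equation}
In particular, every symmetry of $S$ is a symmetry of $g^S$.

\section{The $q$-$z$ relative entropies and their unfolding}\label{entropies}

Fix a real $q\neq0,1$ and $z>0$, and put $a=q/z$ and $b=(1-q)/z$, so that
$a+b=1/z$. For positive definite $n\times n$ matrices $\rho,\sigma$, let
\begin{equation}
F(\rho,\sigma):=\Tr\bigl(\rho^{a/2}\sigma^b\rho^{a/2}\bigr)^z,
\qquad
S_{q,z}(\rho,\sigma):=\frac{1-F(\rho,\sigma)}{q(1-q)} .
\end{equation}
Thus $F$ is the sum of the $z$-th powers of the eigenvalues of $\rho^a\sigma^b$.
It is smooth, since $(r,\rho)\mapsto\rho^r$ is smooth for real $r$ and positive
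definite $\rho$. On the manifold $\mathcal S_n$ of positive definite matrices of
trace one, $S_{q,z}$ is the regularized $q$-$z$ relative entropy of \cite{C}.

It is convenient to leave the trace unconstrained. We write $G:=g^{S_{q,z}}$ for
the tensor on the cone of positive definite matrices, whose tangent vectors are
all Hermitian matrices. Three properties follow directly from the definition.
\begin{enumerate}
\item[(P1)] $F$ is unchanged when both arguments are conjugated by the same
unitary, or when both are transposed. By \eqref{natural}, $G$ has the same
symmetries.
\item[(P2)] $F(\rho\oplus\rho',\sigma\oplus\sigma')
=F(\rho,\sigma)+F(\rho',\sigma')$.
\item[(P3)] If $\rho,X,Y$ commute, then $G_\rho(X,Y)=\Tr(\rho^{-1}XY)$. Indeed,
in a common eigenbasis, with $\rho=\diag(p_1,\dots,p_n)$,
\[
F(\rho+sX,\rho+tY)=\sum_\alpha
(p_\alpha+sX_{\alpha\alpha})^q\,(p_\alpha+tY_{\alpha\alpha})^{1-q},
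\]
whose mixed derivative at $0$ is
$q(1-q)\sum_\alpha X_{\alpha\alpha}Y_{\alpha\alpha}/p_\alpha$.
\end{enumerate}

As in \cite{C}, let $\Delta_n^0$ be the set of strictly positive probability
vectors, and unfold $\mathcal S_n$ by the map
\begin{equation}
\pi\colon SU(n)\times\Delta_n^0\to\mathcal S_n,\qquad
\pi(U,p)=U\rho_0U^\dagger,\qquad \rho_0=\diag(p_1,\dots,p_n).
\end{equation}
The tensor to be computed is
\begin{equation}
g_{q,z}:=g^{S_{q,z}\circ(\pi\times\pi)}=\pi^*G .
\end{equation}
To express it, choose any basis $\tau_1,\dots,\tau_{n^2-1}$ of the traceless
Hermitian matrices, and call $M_j^{\alpha\beta}$ the entries of $\tau_j$. The
left-invariant one-forms $\theta^j$ are defined by
\begin{equation}
U^\dagger dU=i\omega,\qquad \omega=\sum_j\tau_j\,\theta^j .
\end{equation}

\section{The qubit case}\label{qubit}

For $x,y>0$, define
\begin{equation}\label{E}
\mathcal E(x,y):=\frac{(x-y)(x^a-y^a)(x^b-y^b)}{x^{1/z}-y^{1/z}}
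\quad(x\neq y),\qquad \mathcal E(x,x):=0,
\end{equation}
and
\begin{equation}\label{c}
c(x,y):=\frac{z}{q(1-q)}\,\frac{\mathcal E(x,y)}{(x-y)^2}
\quad(x\neq y),\qquad c(x,x):=\frac1x .
\end{equation}
Both functions are symmetric in $x$ and $y$.

\begin{proposition}\label{two}
Let $\rho=\diag(x,y)$ with $x,y>0$, and let
$H=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then
$G_\rho(H,H)=2c(x,y)$.
\end{proposition}

\begin{proof}
If $x=y$, this is (P3). Suppose $x\neq y$, and consider the curve
\[
\rho(t)=R_t\,\rho\,R_t^{-1},\qquad
R_t=\begin{pmatrix}\cos t&-\sin t\\ \sin t&\cos t\end{pmatrix},
\]
whose initial velocity is $(x-y)H$. Put $f(t):=F(\rho,\rho(t))$. By (P1) we have
$F(\rho(s),\rho(t))=f(t-s)$, so that
\begin{equation}\label{Gf}
(x-y)^2\,G_\rho(H,H)=-\frac{f''(0)}{q(1-q)} .
\end{equation}
Now $f=\lambda^z+\mu^z$, where $\lambda,\mu$ are the eigenvalues of
$\rho^aR_t\,\rho^bR_t^{-1}$. With $u=\sin^2t$, the determinant and the trace of
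this matrix are
\begin{equation}\label{key}
\lambda\mu=(xy)^{1/z},\qquad
\lambda+\mu=x^{1/z}+y^{1/z}-u\,(x^a-y^a)(x^b-y^b).
\end{equation}
At $u=0$ the roots $\lambda=x^{1/z}$ and $\mu=y^{1/z}$ are distinct, so by the
quadratic formula they are smooth functions of $u$ near $0$. Let a dot denote
$d/du$ at $u=0$. The first equation in \eqref{key} gives
$\dot\lambda=\kappa\lambda$ and $\dot\mu=-\kappa\mu$ for some number $\kappa$.
The second then gives
\[
\kappa\,(x^{1/z}-y^{1/z})=-(x^a-y^a)(x^b-y^b).
\]
Hence $\dot f=z\kappa\,(\lambda^z-\mu^z)=z\kappa\,(x-y)=-z\,\mathcal E(x,y)$.
Since $u=t^2+O(t^4)$, we get $f''(0)=-2z\,\mathcal E(x,y)$, and \eqref{Gf}
proves the claim.
\end{proof}

\section{The $n$-level case}\label{nlevel}

\begin{theorem}\label{thm}
Let $n\geq2$, $q\in\mathbb R\setminus\{0,1\}$ and $z>0$. If $\rho$ is positive
definite with eigenvalues $p_1,\dots,p_n$, not necessarily distinct, and $X,Y$
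are Hermitian, then in any corresponding orthonormal eigenbasis of $\rho$
\begin{equation}\label{kernel}
G_\rho(X,Y)=\sum_{\alpha,\beta=1}^n
c(p_\alpha,p_\beta)\,X_{\alpha\beta}Y_{\beta\alpha}.
\end{equation}
Consequently, at every point of $SU(n)\times\Delta_n^0$,
\begin{equation}\label{main}
g_{q,z}=\sum_{\alpha=1}^n p_\alpha\,d\ln p_\alpha\otimes d\ln p_\alpha
+\frac{z}{q(1-q)}\sum_{j,k=1}^{n^2-1}\mathcal C_{jk}\,\theta^j\otimes\theta^k,
\end{equation}
where
\begin{equation}
\mathcal C_{jk}=\sum_{\alpha,\beta=1}^n\mathcal E(p_\alpha,p_\beta)\,
\Re\bigl[M_j^{\alpha\beta}M_k^{\beta\alpha}\bigr].
\end{equation}
\end{theorem}

The convention $\mathcal E(x,x)=0$ takes the place of the primed sums of
\cite{C}.

\begin{proof}
By (P1), we may assume $\rho=\diag(p_1,\dots,p_n)$. The entries
$X\mapsto X_{\alpha\beta}$ form a basis over $\mathbb C$ of the real-linear maps
from Hermitian matrices to $\mathbb C$. So $G_\rho(X,Y)$ is a unique linear
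combination of the monomials $X_{\alpha\beta}Y_{\gamma\delta}$.

Conjugation by $\diag(e^{i\varphi_1},\dots,e^{i\varphi_n})$ fixes $\rho$ and
multiplies such a monomial by
$e^{i(\varphi_\alpha-\varphi_\beta+\varphi_\gamma-\varphi_\delta)}$. By (P1),
only the monomials $X_{\alpha\alpha}Y_{\gamma\gamma}$ and
$X_{\alpha\beta}Y_{\beta\alpha}$ can therefore occur. Applying (P3) to diagonal
$X,Y$ gives the coefficients of the former, and so
\[
G_\rho(X,Y)=\sum_\alpha\frac{X_{\alpha\alpha}Y_{\alpha\alpha}}{p_\alpha}
+\sum_{\alpha\neq\beta}c_{\alpha\beta}\,X_{\alpha\beta}Y_{\beta\alpha}
\]
for some numbers $c_{\alpha\beta}$. Invariance under transposition gives
$c_{\alpha\beta}=c_{\beta\alpha}$. Thus $2c_{\alpha\beta}=G_\rho(H,H)$ for
$H=|\alpha\rangle\langle\beta|+|\beta\rangle\langle\alpha|$. Along the line
$\rho+tH$, only the $2\times2$ block of the levels $\alpha,\beta$ varies. By
(P2) and Proposition \ref{two}, $c_{\alpha\beta}=c(p_\alpha,p_\beta)$. This
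proves \eqref{kernel}.

It remains to pull back. We have
$U^\dagger(d\pi)\,U=d\rho_0+i[\omega,\rho_0]$. This matrix has diagonal entries
$dp_\alpha$ and off-diagonal entries $i(p_\beta-p_\alpha)\,\omega_{\alpha\beta}$.
Substitution in \eqref{kernel} gives
\begin{equation}\label{omega}
g_{q,z}=\sum_\alpha\frac{dp_\alpha\otimes dp_\alpha}{p_\alpha}
+\frac{z}{q(1-q)}\sum_{\alpha,\beta}\mathcal E(p_\alpha,p_\beta)\,
\omega_{\alpha\beta}\otimes\omega_{\beta\alpha}.
\end{equation}
Insert $\omega_{\alpha\beta}=\sum_jM_j^{\alpha\beta}\theta^j$. Exchanging
$\alpha$ and $\beta$ preserves $\mathcal E(p_\alpha,p_\beta)$ and conjugates
$M_j^{\alpha\beta}M_k^{\beta\alpha}$. The imaginary parts therefore cancel, which
leaves \eqref{main}.
\end{proof}

\begin{remark}\normalfont
The tensor $G$ is a Riemannian metric for all the parameters in Theorem
\ref{thm}. Indeed, for $x>y$ and $r\neq0$ the number $\ell_r=(x^r-y^r)/r$ is
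positive, and $c(x,y)=\ell_a\ell_b/(\ell_1\ell_{a+b})$.
\end{remark}

\begin{remark}\normalfont
The phase argument also shows that the differential of $F$ at $(\rho,\rho)$
depends only on the diagonal entries of the variations $X,Y$ in an eigenbasis of
$\rho$. By the formula in (P3), it equals $q\Tr X+(1-q)\Tr Y$, which is zero for
traceless $X,Y$. Hence every diagonal point of $\mathcal S_n\times\mathcal S_n$
is critical for $S_{q,z}$, that is, $S_{q,z}$ is a potential function in the
sense of \cite{C}. Differentiating the identity
\[
\partial_t\,S_{q,z}(\rho+sX,\rho+sX+tY)\big|_{t=0}=0
\]
in $s$ shows that, on $\mathcal S_n$, $G$ is also the Hessian of $S_{q,z}$ in its
second argument; the first argument is handled in the same way. Since $F=1$ and
$dF=0$ at these points, the R\'enyi relative entropy $(q-1)^{-1}\ln F$ has
Hessian $qG$. This is the version of the result considered in \cite{MH,W,KR}.
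\end{remark}

\section{Special limits and examples}\label{limits}

\subsection{The Gell-Mann basis}

Take as basis $n-1$ traceless diagonal matrices together with
$|\alpha\rangle\langle\beta|+|\beta\rangle\langle\alpha|$ and
$i\bigl(|\beta\rangle\langle\alpha|-|\alpha\rangle\langle\beta|\bigr)$ for
$\alpha<\beta$. Call $\xi^{\alpha\beta}$ and $\eta^{\alpha\beta}$ the one-forms
associated with the last two. Then
$\omega_{\alpha\beta}=\xi^{\alpha\beta}-i\eta^{\alpha\beta}$, and the second term
of \eqref{omega} becomes
\[
\frac{2z}{q(1-q)}\sum_{\alpha<\beta}\mathcal E(p_\alpha,p_\beta)
\bigl(\xi^{\alpha\beta}\otimes\xi^{\alpha\beta}
+\eta^{\alpha\beta}\otimes\eta^{\alpha\beta}\bigr).
\]
For $n=2$ and $n=3$ this gives the qubit and qutrit formulae of \cite{C}.

\subsection{The Bures and Wigner--Yanase metrics}

For $(q,z)=(\frac12,\frac12)$ and $(q,z)=(\frac12,1)$, equation \eqref{c} reads
\[
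c(x,y)=\frac{2}{x+y}\qquad\text{and}\qquad
c(x,y)=\frac{4}{(\sqrt x+\sqrt y)^2},
\]
respectively. These are the Bures and Wigner--Yanase metrics, normalized to agree
with the Fisher--Rao metric on diagonal states.

\subsection{The limits $q\to0,1$: von Neumann--Umegaki metric}

On pairs of invertible states, $F$ is jointly smooth in $(q,z,\rho,\sigma)$ for
$q\in\mathbb R$ and $z>0$, and it equals $1$ when $q=0$ or $q=1$. By Taylor's
formula with integral remainder, $S_{q,z}$ extends to a jointly smooth function
across these two values. In particular,
\[
S_{1,1}(\rho,\sigma)=\partial_q\Tr(\rho^q\sigma^{1-q})\big|_{q=1}
=\Tr\rho\,(\ln\rho-\ln\sigma).
\]
Joint smoothness allows us to exchange the limit in $q$ with the derivatives in
\eqref{def}. For $q\in\{0,1\}$ and any $z>0$, the tensor on $\mathcal S_n$ is
therefore given by \eqref{kernel} with the limit of \eqref{c}, namely
\[
c(x,y)=\frac{\ln x-\ln y}{x-y}\quad(x\neq y),\qquad c(x,x)=\frac1x .
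\]

\section{Conclusions}\label{conclusions}

On invertible states in finite dimension, the noncommutative part of the $q$-$z$
metric is determined by the two scalar equations \eqref{key}. They also account
for each factor in \eqref{E}. The product $(x^a-y^a)(x^b-y^b)$ measures how a
rotation changes the trace. Division by $x^{1/z}-y^{1/z}$ converts this, at fixed
determinant, into opposite relative changes of the two eigenvalues.
Multiplication by $z(x-y)$ then gives the change in the sum of their $z$-th
powers. The reduction to two levels is particular to second order: for the
skewness tensor, phase invariance also allows monomials
$X_{\alpha\beta}Y_{\beta\gamma}Z_{\gamma\alpha}$, which involve three levels and
are not treated here.

\end{document}
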